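# Uniform Inference on Spatial Panel Networks without Sparsity: The Exact Size of the Linearization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous inference on the links of a spatial panel network with $p$ units, $n$ periods, endogenous outcomes and temporally dependent data. The uniform inference theorem of Chernozhukov, Huang and Wang requires the network to differ from a known one in few entries, and several inverse matrices to be sparse. We construct a debiased estimator that needs neither restriction. With $q$ instruments per equation and light tails, it is asymptotically linear uniformly over all links, however dense the network, provided $q\le n/\mathrm{polylog}(n)$. For larger $q$, its linearization error is to first order at most $\tau\sqrt{2\log(q/n)}$ standard errors, where $\tau$ is the total size of the small entries of the influence vector. A minimax lower bound matches this, including the constant. The multiplier bootstrap can remain exact beyond the range of linearization. In a benchmark design, it is exact for the whole network at every polynomial growth rate of $p$ if the absolute row and column sums are at most $0.4$.

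*Keywords*: debiasing, dense networks, high-dimensional time series, instrumental variables, minimax constant, spatial panel data

## 1 Introduction

Recorded networks are rarely complete, and panel data make it possible to estimate the missing links. Because there are $p(p-1)$ of them, most methods impose sparsity; see Lam and Souza (2020) and de Paula, Rasul and Souza (2025). Juodis, Kapetanios and Sarafidis (2026) select links by instrumental variable (IV) screening. Production and financial networks, however, often contain many weak links. Li, de Paula and Wang (2026) allow dense measurement error in a low-rank-plus-sparse network and conduct inference on the spillover parameter. We ask what can be learned about the links themselves when the network has neither structure.

Inference after regularization is usually based on debiasing. For endogenous models with independent data, see Gautier and Rose (2011), Belloni et al. (2018) and Gold, Lederer and Tao (2020). Belloni, Hansen and Newey (2022) obtain simultaneous intervals when the coefficients and the orthogonalized instruments have fewer than $\sqrt n$ non-zero entries, up to logarithms. Chernozhukov, Huang and Wang (2021), henceforth CHW, develop the theory for dependent spatial panels. Their Theorems 3.2 and 3.3 give a linearization and a valid multiplier bootstrap. Their explicit remainder bound is, at best, $s^{14}\log(q\vee n)/n$. Here $s$ bounds the number of non-zero parameters in the entire system, as well as several matrix norms and sparsity indices.

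More is known about a single coefficient in exogenous regression. Root-$n$ inference is possible if either the coefficient vector or the relevant row of the precision matrix is sufficiently sparse (Javanmard and Montanari, 2018; Bradic, Fan and Zhu, 2022). Bradic et al. (2019) show that, under approximate sparsity, the rate is at best $\sqrt{\log p/n}$ if neither is, for $p$ roughly above $n^2$. Armstrong, Kolesár and Kwon (2020) give bias-aware intervals and optimal rates under $\ell_1$ bounds. To our knowledge, the exact cost of dropping sparsity has not been determined for endogenous systems.

In this paper we construct estimators $\check a_{jk}$ of all links $a^0_{jk}$ such that, simultaneously,

$$
\Big|\frac{\check a_{jk}-a^0_{jk}}{\text{standard error}}-\mathcal G_{jk}\Big|\le \tau_{jk}\,\ell+o_{\rm P}(1).
$$

Here $\mathcal G_{jk}$ is a standardized martingale, and $\tau_{jk}$ is a bounded, explicit feature of the design. With light tails, $\ell=0$ if $q\le n/\mathrm{polylog}(n)$, and $\ell\sim\sqrt{2\log(q/n)}$ if $q\ge n^{1+\epsilon}$. This has three consequences.

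1. Up to almost $n$ instruments per equation, the conclusions of CHW hold without sparsity. All $p(p-1)$ links may be misspecified.
2. Beyond that point the error is optimal, including its constant. Once $p/n\to\infty$, no estimator is uniformly root-$n$ consistent over stable networks.
3. Only a few links per unit carry this error. The bootstrap band for the whole network can therefore be exact even where root-$n$ estimation of one link is impossible.

The new step is to apply the unknown inverse Jacobian to a vector more accurately than the matrix itself can be estimated. We use a thresholded Landweber iteration (cf. Daubechies, Defrise and De Mol, 2004), with fresh data at every step (cf. Jain, Netrapalli and Sanghavi, 2013). We threshold its residuals and increments, rather than the solution. Our use of low thresholds is related to the undersmoothing of Newey and Robins (2018). Javanmard and Montanari (2013) observed that debiasing can succeed for most coordinates when it fails for some. The lower bound builds on the hidden-path constructions of Ren et al. (2015) and Cai and Guo (2017), to which we add decoy links.

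Our assumptions and those of CHW are not nested. We need more moments, and we need them for all normalized linear combinations of the variables. Each equation must be identified on its own, and we forgo efficiency gains across equations. We treat linear moments only.

For vectors, $|\cdot|_a$ is the $\ell_a$ norm and $e_k$ is a unit vector. For matrices, $|\cdot|_\infty$, $|\cdot|_1$ and $|\cdot|_2$ are the maximal absolute row sum, the maximal absolute column sum and the spectral norm. We write $\|\cdot\|_r$ for the $L^r$ norm and $\mathbb E_T$ for the average over $t\in T$. Soft thresholding, $\mathcal T_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$, acts entrywise. The symbols $C$ and $\lesssim$ involve constants independent of $n$, and "w.p.a.1" means with probability approaching one.

Section 2 describes the model and the estimator. Section 3 states the results, and the Appendix proves them.

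## 2 Model and Estimation

### 2.1 Model Specification

For $j=1,\dots,p$ and $t=1,\dots,n$, consider

$$
y_{j,t}=\rho^0w_j^\top y_t+\delta_j^{0\top}y_t+\beta_j^{0\top}u_{j,t}+\varepsilon_{j,t}.
$$

This is the model of CHW, except that $\beta_j^0$ may vary with $j$. The matrix $W$ with rows $w_j^\top$ is observed. The actual network $A^0=(a^0_{jk})$ has rows $(\rho^0w_j+\delta^0_j)^\top$. Both matrices have zero diagonals.

Write equation $j$ as $y_{j,t}=x_{j,t}^\top\vartheta_j^0+\varepsilon_{j,t}$, where $x_{j,t}$ stacks $(y_{k,t})_{k\ne j}$ and $u_{j,t}$. Coordinate $k$ of $\vartheta^0_j$ is $a^0_{jk}$. Let $z_{j,t}\in\mathbb R^{q_j}$ be instruments, which may include lags. We examine a set $\mathcal J$ of $m\le p$ equations, and put $q=\max_{j\in\mathcal J}q_j$, $P=p\vee q\vee n$ and $L=\log P$.

As in CHW, $\rho^0$ is identified by one correctly recorded link, $\delta^0_{j^*k^*}=0$ with $w_{j^*k^*}\ne0$. We take $j^*\in\mathcal J$. If no such link is known, set $W=0$, and set $\bar\rho=0$ below.

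Define

$$
Q_j=\mathrm E z_{j,t}z_{j,t}^\top,\qquad G_j=\mathrm E z_{j,t}x_{j,t}^\top,\qquad H_j=\begin{pmatrix}Q_j&G_j\\G_j^\top&0\end{pmatrix}.
$$

The lower left block of $H_j^{-1}$ is $(G_j^\top Q_j^{-1}G_j)^{-1}G_j^\top Q_j^{-1}$. Its $k$-th row $\zeta_{jk}^\top$ is the two-stage least squares influence vector of $a^0_{jk}$, and $\zeta_{jk}^\top G_j=e_k^\top$. Let

$$
g_{j,t}=z_{j,t}\varepsilon_{j,t},\qquad \Omega_j=\mathrm Eg_{j,t}g_{j,t}^\top,\qquad \omega_{jl}^2=(\Omega_j)_{ll},\qquad \sigma_{jk}^2=\zeta_{jk}^\top\Omega_j\zeta_{jk}.
$$

### 2.2 Estimation

The procedure uses a constant $R\ge1$ and a slowly growing sequence $\Lambda$, both specified in Section 3. Set

$$
\lambda=\Lambda/\sqrt n,\qquad \lambda_0=\lambda/\log^3n,\qquad
\ell=\begin{cases}0,& q\le n/\Lambda^6,\\ 1+\sqrt{2\log(q\Lambda^9/n)},&q>n/\Lambda^6.\end{cases}
$$

Let $i_n=\lceil\log^2n\rceil$. A *short block* consists of $n_0=\lfloor n/\log^3n\rfloor$ consecutive periods. In time order, divide the sample into $1+2i_n$ short blocks, a *main block* $T$, and $2i_n$ further short blocks. The main block has length $N=n(1-o(1))$.

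We first define an approximation $\mathsf S_j(b)$ to $H_j^{-1}b$, which uses $2i_n$ short blocks. Set $\eta_0=b$ and $\mu=\lambda_0|b|_2$. For $i=0,\dots,i_n-1$, let $\hat H$ and $\hat H'$ be the sample versions of $H_j$ on the next two blocks, and compute

$$
d_i=R^{-2}\mathcal T_{2\mu}(\hat H\eta_i),\qquad \eta_{i+1}=\mathcal T_{4R\mu}(\eta_i-\hat H'd_i). \tag{1}
$$

The output is $\mathsf S_j(b)=\sum_id_i$. Its first $q_j$ entries form its *upper part*, and the others its *lower part*.

**1. [Estimation]** On the first block, compute $b_j^0=\mathcal T_{2\lambda_0}(\text{average of }z_{j,t}y_{j,t})$. On the next $2i_n$ blocks, compute the lower part $\tilde\vartheta_j$ of $\mathsf S_j(b_j^0,0)$ and the upper part $\tilde\zeta_{jk}$ of $\mathsf S_j(0,e_k)$. Put $\bar\rho=\tilde\vartheta_{j^*k^*}/w_{j^*k^*}$ and $\vartheta_j^W=((\bar\rho w_{jk})_{k\neq j},0)$. Set

$$
\bar\vartheta_j=\vartheta_j^W+\mathcal T_\lambda(\tilde\vartheta_j-\vartheta_j^W),\qquad \hat\zeta_{jk}=\mathcal T_\lambda(\tilde\zeta_{jk}).
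$$

**2. [Debiasing]** On the main block, compute $\hat g_{j,t}=z_{j,t}(y_{j,t}-x_{j,t}^\top\bar\vartheta_j)$, $\hat f_j=\mathbb E_T\hat g_{j,t}$ and $\hat\omega_{jl}^2=\mathbb E_T\hat g_{jl,t}^2$. Let $b_{jl}=\mathcal T_{\ell\hat\omega_{jl}/\sqrt N}(\hat f_{jl})$. On the final blocks, compute the lower part $\hat d_j$ of $\mathsf S_j(b_j,0)$. The estimator is

$$
\check a_{jk}=\bar\vartheta_{jk}+\hat d_{jk}+\hat\zeta_{jk}^\top(\hat f_j-b_j). \tag{2}
$$

**3. [Inference]** Let $\hat\sigma_{jk}^2=\mathbb E_T(\hat\zeta_{jk}^\top\hat g_{j,t})^2$. Fix a set $\mathcal S$ of links $(j,k)$ with $j\in\mathcal J$, and draw i.i.d. standard normal multipliers $\iota_t$. Let $c_\alpha^*$ be the conditional $(1-\alpha)$ quantile of

$$
\max_{(j,k)\in\mathcal S}\big|\sqrt N\,\mathbb E_T(\iota_t\hat\zeta_{jk}^\top\hat g_{j,t})\big|/\hat\sigma_{jk}.
$$

The usual one-step correction applies $\hat\zeta_{jk}$ to all of $\hat f_j$. In (2), the iteration handles $b_j$, which can have almost $n$ non-zero entries. Only the clipped remainder $\hat f_j-b_j$ is exposed to the error in $\hat\zeta_{jk}$.

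**Remark 2.1 (Tuning Parameters).** The powers of $\Lambda$ and $\log n$ are chosen to keep the proofs short. The results are asymptotic, and we make no claim about the finite-sample performance of these choices.

## 3 Main Results

For a process $U_t=F(\xi_t,\xi_{t-1},\dots)$ with i.i.d. innovations, let $U_t^*$ result from replacing $\xi_0$ by an independent copy. The dependence adjusted norm, based on Wu (2005) and used by CHW, is

$$
\|U_\cdot\|_{r,\varsigma}=\sup_{d\ge0}(d+1)^\varsigma\sum_{t\ge d}\|U_t-U_t^*\|_r .
$$

Let $\mathcal F_t=\sigma(\xi_i:i\le t)$. We impose the following for all $j\in\mathcal J$. The constant $R$ is fixed, while $r$ and $\Phi\ge1$ may depend on $n$.

**(B1) (Dependence)** $D_{j,t}=(z_{j,t}^\top,x_{j,t}^\top,\varepsilon_{j,t})^\top$ is a time-invariant function of $(\xi_t,\xi_{t-1},\dots)$. For some $r\ge4$ and $\varsigma=1/2-1/r$, every $U_t=v^\top D_{j,t}$ with $|v|_2=1$ satisfies $\|U_0\|_4\le R$ and $\|U_0\|_{4r}+\|U_\cdot\|_{4r,\varsigma}\le\Phi$.

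**(B2) (Scores)** $\mathrm E(g_{j,t}\mid\mathcal F_{t-1})=0$, and the eigenvalues of $\Omega_j$ are at least $1/R$.

**(B3) (Identification)** $|H_j|_2\le R$ and $|H_j^{-1}|_\infty\le R$. Unless $W=0$, also $|W|_\infty\le R$ and $|w_{j^*k^*}|\ge1/R$.

**(B4) (Coefficients)** $|\vartheta_j^0|_2\le R$. With $\theta_j=(\delta_j^0,\beta_j^0)$,

$$
s:=1+\max_{j\in\mathcal J}\sum_l\min\{|\theta_{jl}|/\lambda,1\}\le n/\Lambda^8 .
$$

**(B5) (Growth)** With $\Lambda_0=\sqrt r\,\Phi^4P^{7/r}$, we have $\max\{L^2,\Lambda_0\log^8n\}\le\Lambda\le n^{1/20}$.

Condition (B4) places no restriction on a stable network. If $|A^0|_\infty<1$, as in (A1)(ii) of CHW, and $|\beta^0_j|_1$ is bounded, then $|\theta_j|_1$ is bounded and $s\lesssim\sqrt n/\Lambda$. The condition also allows almost $n$ non-zero deviations in each row, with unbounded row sums.

Condition (B3) bounds norms and does not count non-zero entries. By block inversion, its bound on $H_j^{-1}$ holds if $Q_j^{-1}$, $G_j$, $G_j^\top$ and $(G_j^\top Q_j^{-1}G_j)^{-1}$ have bounded absolute row sums. Condition (B1) excludes strong common factors. For Gaussian processes with suitable decay we can take $r=L$, $\Phi\lesssim\sqrt L$ and $\Lambda=L^{11}$. If $P$ is polynomial in $n$, finitely many moments suffice.

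The linearization error will be governed by

$$
\tau_{jk}=\sigma_{jk}^{-1}\sum_l\omega_{jl}\min\{|\zeta_{jk,l}|,2\lambda\}.
$$

This measures the entries of the influence vector that are too small to estimate. It is always bounded.

**Example 3.1 (Benchmark Network).** Let $y_t=A^0y_t+u_t+\varepsilon_t$, with instruments $z_{j,t}=u_t\in\mathbb R^p$. Suppose that:

- the $\varepsilon_t$ are i.i.d. centered Gaussian, with covariance eigenvalues bounded above and away from zero;
- $u_t$ is an independent Gaussian linear process with standard normal innovations, whose $i$-th coefficient matrix has spectral norm $O((i+1)^{-3/2})$, and whose covariance satisfies $|\Sigma_u-\mathbf I|_\infty\to0$;
- $A^0$ is any network with $|A^0|_\infty\vee|A^0|_1\le\kappa$, for a fixed $\kappa<1$.

If $L^{220}\le n$, then (B1)–(B5) hold with $W=0$ and $\Lambda=L^{11}$, and $\max\tau_{jk}\le\kappa+o(1)$. See Appendix A.3.

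The upper bounds below hold along every sequence of data-generating processes satisfying (B1)–(B5). They are therefore uniform over that class.

### 3.1 Consistency of the Preliminary Estimators

**Lemma 3.1 (Inversion).** Assume (B1)–(B5). Consider $O(P^2)$ inputs $(j,b)$, each determined before the blocks used in (1). W.p.a.1, every such $b$ with at most $n$ non-zero entries satisfies

$$
|\mathsf S_j(b)-H_j^{-1}b|_\infty\le C\lambda|b|_2/\log n .
$$

Multiplying $b$ by an entrywise accurate estimate of $H_j^{-1}$ would give a bound in terms of $|b|_1$, which can be $\sqrt n$ times larger.

**Theorem 3.1 (Consistency).** Assume (B1)–(B5), and let $h_j=\bar\vartheta_j-\vartheta_j^0$. W.p.a.1, for all indices,

$$
|h_j|_1\le2s\lambda,\qquad |h_j|_2\le2\sqrt s\,\lambda,\qquad |\hat\zeta_{jk,l}-\zeta_{jk,l}|\le\min\{|\zeta_{jk,l}|,2\lambda\}.
$$

Moreover, $\hat\omega_{jl}^2$ is within $C\Lambda^{-3}$ of $\omega_{jl}^2$, and $\mathbb E_T(\hat\zeta_{jk}^\top\hat g_{j,t}\,\hat\zeta_{j'k'}^\top\hat g_{j',t})$ is within $C\Lambda^{-3}$ of $\mathrm E(\zeta_{jk}^\top g_{j,t}\,\zeta_{j'k'}^\top g_{j',t})$.

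### 3.2 Inference Theory for the Debiased Estimator

#### 3.2.1 Linearization

Let $\bar g_j=\mathbb E_Tg_{j,t}$ and $\mathcal G_{jk}=\sqrt N\zeta_{jk}^\top\bar g_j/\sigma_{jk}$.

**Theorem 3.2 (Linearization).** Assume (B1)–(B5). There are random sets $E_j$, determined before the main block, such that w.p.a.1, for all $j\in\mathcal J$ and $k\ne j$,

$$
\big|\sqrt N(\check a_{jk}-a^0_{jk})/\sigma_{jk}-\mathcal G_{jk}\big|\le\tau_{jk}\,\ell\,\mathbf 1\{k\in E_j\}+C/\Lambda . \tag{3}
$$

W.p.a.1 we also have $|E_j|\le Cs\Lambda^4$ for all $j$, and all $E_j$ are empty if $s\le\sqrt n/\Lambda^6$.

Thus the estimator is uniformly asymptotically linear if $q\le n/\Lambda^6$. The same holds for any admissible $q$ if each row has at most about $\sqrt n/\Lambda^6$ deviations and non-zero covariate coefficients.

#### 3.2.2 Simultaneous Inference

Let $(\mathcal Z_{jk})$ be centered Gaussian with the covariance of $(\mathcal G_{jk})$. Put $\tau=\max_{\mathcal S}\tau_{jk}$ and $\chi=\sqrt{2\log(ms\Lambda^5)}$.

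**Theorem 3.3 (Multiplier Bootstrap).** Assume (B1)–(B5), and fix $\alpha\in(0,1)$. Then

$$
\mathrm P\big(\sqrt N|\check a_{jk}-a^0_{jk}|\le c_\alpha^*\hat\sigma_{jk}\ \ \forall(j,k)\in\mathcal S\big)\to1-\alpha \tag{4}
$$

under either of the following conditions:

(i) $q\le n/\Lambda^6$, or $s\le\sqrt n/\Lambda^6$, or $\tau\ell\sqrt L\to0$;

(ii) $\limsup_n\mathrm P(\max_{\mathcal S}|\mathcal Z_{jk}|\le\chi+\tau\ell)<1-\alpha$.

Without either condition, replacing $c_\alpha^*$ by $c_\alpha^*+\bar\tau\ell$ for any $\bar\tau\ge\tau$ gives asymptotic coverage at least $1-\alpha$.

**Corollary 3.1.** In Example 3.1, let $\mathcal S$ contain all $p(p-1)$ links and let $\log p=n^{o(1)}$. Then (4) holds if $p\le n^{1+o(1)}$. It holds for every such $p$ if $\kappa<1/\sqrt6\approx0.408$.

**Remark 3.1 (The Parameters $\rho^0$ and $\delta^0$).** For an unrecorded link, $\delta^0_{jk}=a^0_{jk}$. In general, put $\check\rho=\check a_{j^*k^*}/w_{j^*k^*}$ and $\check\delta_{jk}=\check a_{jk}-\check\rho w_{jk}$. Each is a combination of at most two link estimates with bounded coefficients, so (3) transfers by linearity. Under (i), the proof of (4) applies to any set of these parameters whose asymptotic variances are bounded away from zero.

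### 3.3 Optimality

Let $\mathcal P(\kappa)$ contain the processes with $q=p$ and $\tau_{12}\le\kappa$ that satisfy (B1)–(B5) for $\mathcal J=\{1\}$, $W=0$, $\Lambda=L^{11}$ and a sufficiently large fixed $R$. Let $\mathcal P_0(\kappa)$ contain those that also belong to Example 3.1. Define

$$
\psi_n=\kappa\,\sigma_{12}\sqrt{2\log(p/n)/n}.
$$

**Theorem 3.4 (Exact Minimax Error).** Fix $\kappa,\epsilon\in(0,1)$. Suppose that $p/n\to\infty$ and $L^{220}\le n$.

(i) If $\log L=o(\log(p/n))$, then

$$
\sup_{\mathcal P(\kappa)}\mathrm P\big(|\check a_{12}-a^0_{12}|>(1+\epsilon)\psi_n\big)\to0,
$$

whereas every estimator $\tilde a$ satisfies

$$
\liminf_n\sup_{\mathcal P(\kappa)}\mathrm P\big(|\tilde a-a^0_{12}|\ge(1-\epsilon)\psi_n\big)\ge1/2 . \tag{5}
$$

(ii) Without the condition on $\log L$, (5) holds over $\mathcal P_0(\kappa)$ with $\psi_n/2$ in place of $\psi_n$.

Part (i) covers, in particular, $p=n^c$ for every $c>1$. Its least favorable networks satisfy $(A^0)^3=0$ but have one large row sum. Part (ii) keeps the row-sum condition of CHW and determines the error within a factor of two. It shows that the boundary $q\approx n$ for linearization without sparsity is correct up to logarithms.

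## Appendix A: Detailed Proofs

Throughout, $n$ is large. By (B1)–(B3), $\omega_{jl}$, $\sigma_{jk}$ and the eigenvalues of $\Omega_j$ are bounded above and away from zero. Since $H_j$ is symmetric, $|H_j^{-1}|_2\le R$, and the matrix with rows $\zeta_{jk}^\top$ has absolute row and column sums at most $R$. We also use

$$
\lambda\le\Lambda^{-9},\qquad \sqrt s\,\lambda\le\Lambda^{-3},\qquad \ell^2\lesssim L\le\Lambda^{1/2}.
$$

### A.1 Some Useful Lemmas

A *product* is a process $X_t=\prod_iv_i^\top D_{j_i,t}$ with at most four factors, taken from at most two equations. Put $[X]_a=\prod_i|v_i|_a$. Let $\bar{\mathrm E}X$ be its stationary mean with the coefficients $v_i$ held fixed.

**Lemma A.1 (Concentration).** Consider $O(P^6)$ products and an interval $B=\{t_0+1,\dots,t_0+M\}$ with $M\le n$.

(i) For deterministic coefficients,

$$
\Big\|\max_X[X]_2^{-1}\Big|\sum_{t\in B}(X_t-\bar{\mathrm E}X)\Big|\Big\|_r\lesssim\Lambda_0\sqrt M .
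$$

The same holds with $\mathrm E(X_t\mid\mathcal F_{t-1})$ in place of $\bar{\mathrm E}X$.

(ii) For $\mathcal F_{t_0}$-measurable coefficients and $M\ge n_0$, with probability $1-O(\log^{-4}n)$ all the products satisfy

$$
|\mathbb E_BX_t-\bar{\mathrm E}X|\le o(\lambda_0)\big([X]_2+n^{-1/2}[X]_1\big).
$$

The second term can be omitted for deterministic coefficients.

*Proof.* We use the inequality $\|\sum_iY_i\|_r^2\le(r-1)\sum_i\|Y_i\|_r^2$ for martingale differences (Rio, 2009).

(i) Let $[X]_2=1$ and $\delta_t=\|X_t-X_t^*\|_r$. Hölder's inequality gives $\|X_0\|_r\le\Phi^4$ and $\Delta_d:=\sum_{t\ge d}\delta_t\lesssim\Phi^4(d+1)^{-\varsigma}$. Write

$$
X_t-\bar{\mathrm E}X=\sum_{i\ge0}\{\mathrm E(X_t\mid\mathcal F_{t-i})-\mathrm E(X_t\mid\mathcal F_{t-i-1})\}.
$$

For fixed $i$, the terms are martingale differences in $t$ with norm at most $\delta_i$. The sum over $B$ therefore has norm at most $\sqrt{rM}\Delta_0$. Taking the maximum costs a factor $CP^{6/r}$. The second assertion follows directly from the martingale inequality.

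(ii) Define $X_t'$ by replacing all innovations up to $t_0$ by independent copies, keeping the coefficients. Part (i) applies to $X'$ conditionally on $\mathcal F_{t_0}$.

To bound $X-X'$, expand it into products of single coordinates, of which there are $O(P^6)$. For one such product, let $S$ and $S'$ be the two sums over $B$. They have the same conditional mean given $(\xi_t)_{t>t_0}$, so

$$
\|S-S'\|_r\le2\|S-\mathrm E(S\mid\xi_t,t>t_0)\|_r .
$$

Revealing $\xi_{t_0},\xi_{t_0-1},\dots$ in turn gives martingale increments with norms at most $\bar\delta_i=\sum_{t=1}^M\delta_{t+i}$. These satisfy

$$
\sum_{i\ge0}\bar\delta_i^2\le\sum_{i<M}\Delta_{i+1}^2+M\Delta_M^2\lesssim\Phi^8n^{2/r}\log n .
$$

Hence $\|\max|S-S'|\|_r\lesssim\Lambda_0\sqrt{\log n}$.

By Markov's inequality, outside an event of probability $O(\log^{-4}n)$ the total error is at most

$$
\Lambda_0\log n\,\big\{[X]_2/\sqrt{n_0}+[X]_1\sqrt{\log n}/n_0\big\}.
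$$

The claim follows from $\lambda_0\ge\Lambda_0n^{-1/2}\log^5n$. ∎

There are $O(\log^2n)$ blocks, so part (ii) holds on all of them w.p.a.1.

From now on, $t_0$ is the period preceding the main block. For $c\in\mathbb R^{q_j}$, define

$$
V_j(c)=\tfrac13\mathbb E_T\big[(c^\top g_{j,t})^2+2\,\mathrm E\{(c^\top g_{j,t})^2\mid\mathcal F_{t-1}\}\big].
$$

The inequality $\exp(y-y^2/6)\le1+y+y^2/3$ holds for all real $y$ (Delyon, 2009). With (B2) and successive conditioning, it gives, for deterministic $x$ and $c$,

$$
\mathrm E\big[\exp\{x\sqrt Nc^\top\bar g_j-x^2V_j(c)/2\}\mid\mathcal F_{t_0}\big]\le1 . \tag{A.1}
$$

By Lemma A.1(i), w.p.a.1,

$$
V_j(c)\le c^\top\Omega_jc+\lambda|c|_1^2\quad\text{for all }j,c. \tag{A.2}
$$

**Lemma A.2 (Exceedances).** Let $0<x\lesssim\sqrt L$ and $\mathcal X_j=\{l:\sqrt N|\bar g_{jl}|>x\omega_{jl}\}$. Consider $O(P^2)$ deterministic triples $(j,\pi,M)$ with $\pi\in[0,1]^{q_j}$, $M\ge\Lambda^2$, and $|\pi|_1/M=o(\exp(x^2/2))$ uniformly. W.p.a.1, all of them satisfy $\sum_{l\in\mathcal X_j}\pi_l\le M$.

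*Proof.* Let $K=\lceil L\rceil$. For indices $l_1,\dots,l_K$ and any choice of signs, put $c=\sum_i\pm e_{l_i}/\omega_{jl_i}$. Summing over all indices and signs, define

$$
U=\sum\pi_{l_1}\cdots\pi_{l_K}\exp\{x\sqrt Nc^\top\bar g_j-x^2V_j(c)/2\}.
$$

By (A.1), $\mathrm EU\le(2|\pi|_1)^K$. Hence w.p.a.1, for every triple,

$$
U\le P^3(2|\pi|_1)^K\le(C|\pi|_1)^K .
$$

Suppose $M':=\sum_{l\in\mathcal X_j}\pi_l>M$. Draw $l_1,\dots,l_K$ independently from $\mathcal X_j$ with probabilities $\pi_l/M'$, and give each the sign of $\bar g_{jl}$. Every draw has $\sqrt Nc^\top\bar g_j\ge Kx$.

The mean $\bar c$ of one summand of $c$ satisfies $|\bar c|_2^2\lesssim1/M'$. The average of $c^\top\Omega_jc$ over draws is therefore

$$
K+K(K-1)\bar c^\top\Omega_j\bar c\le K+CK^2/M .
$$

We have $x^2K(M^{-1}+\lambda)\to0$. Jensen's inequality and (A.2) thus give $U\ge M^K\exp\{K(x^2/2-o(1))\}$. This contradicts the upper bound on $U$. ∎

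### A.2 Proofs of Section 3.1

*Proof of Lemma 3.1.* Drop the index $j$ and assume $b\neq0$. By Lemma A.1(ii), w.p.a.1 each multiplication of a vector $v$ in (1) has error at most $\lambda_0|v|_2$ in every entry, provided $v$ has at most $n$ non-zero entries. We work on this event.

Suppose inductively that $|\eta_i|_2\le|b|_2$ and that $\eta_i$ has at most $n$ non-zero entries. The error in $\hat H\eta_i$ is then at most $\mu$. Consequently:

- each entry of $R^2d_i$ lies between $0$ and the corresponding entry of $H\eta_i$;
- $|R^2d_i-H\eta_i|_\infty\le3\mu$;
- $d_{il}=0$ unless $|(H\eta_i)_l|>\mu$.

Thus $|d_i|_2\le|b|_2$, and $d_i$ has at most $R^2/\lambda_0^2\le n$ non-zero entries. So the error in $\hat H'd_i$ is also at most $\mu$. With $\tilde\eta=\eta_i-Hd_i$, this gives

$$
|\eta_{i+1,l}|\le(|\tilde\eta_l|-3R\mu)_+,\qquad |\eta_{i+1}-\tilde\eta|_\infty\le5R\mu . \tag{A.3}
$$

The first listed property implies $d_i^\top H\eta_i\ge R^2|d_i|_2^2$. Together with $|Hd_i|_2\le R|d_i|_2$, it yields

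$$
|\eta_{i+1}|_2^2\le|\tilde\eta|_2^2\le|\eta_i|_2^2-R^2|d_i|_2^2 . \tag{A.4}
$$

By (A.3), $\eta_{i+1}$ has at most $\lambda_0^{-2}\le n$ non-zero entries. This completes the induction.

Next, write

$$
\tilde\eta=(R^2H^{-1}-H)d_i+H^{-1}(H\eta_i-R^2d_i).
$$

The entries of the last term are at most $3R\mu$ in absolute value, so (A.3) gives $|\eta_{i+1}|_2\le2R^3|d_i|_2$. Substituting in (A.4),

$$
|\eta_{i+1}|_2^2\le\{1+1/(4R^4)\}^{-1}|\eta_i|_2^2 .
$$

Hence $|\eta_{i_n}|_2\le|b|_2/n$. Summing the second bound in (A.3) over $i$ gives

$$
|b-H\mathsf S(b)|_\infty\le(n^{-1}+5Ri_n\lambda_0)|b|_2 .
$$

Multiplying by $H^{-1}$ and using (B3) completes the proof. ∎

*Proof of Theorem 3.1.* We have $\mathrm Ez_{j,t}y_{j,t}=G_j\vartheta_j^0$, whose Euclidean norm is at most $R^2$. By Lemma A.1(ii), its sample version has entrywise error at most $\lambda_0$. Hence $|b_j^0|_2\le R^2$ and $|b_j^0-G_j\vartheta_j^0|_\infty\le3\lambda_0$, and $b_j^0$ has at most $n$ non-zero entries.

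Now $H_j^{-1}(G_j\vartheta_j^0,0)=(0,\vartheta_j^0)$, and the upper part of $H_j^{-1}(0,e_k)$ is $\zeta_{jk}$. By Lemma 3.1, the entrywise errors of $\tilde\vartheta_j$, $\tilde\zeta_{jk}$ and $\bar\rho$ are all $o(\lambda)$.

If $|\tilde x-x|\le\lambda$, then $|\mathcal T_\lambda(\tilde x)-x|\le\min\{|x|,2\lambda\}$. This proves the bound for $\hat\zeta_{jk}$. It also gives $|h_j|_\infty\le2\lambda$ and

$$
|h_j|_1\le2\lambda(s-1)+|\bar\rho-\rho^0|\,|w_j|_1\le2s\lambda .
$$

The $\ell_2$ bound follows from $|h_j|_2^2\le|h_j|_1|h_j|_\infty$.

The residuals equal $\varepsilon_{j,t}-x_{j,t}^\top h_j$. So the sample second moments in the theorem are averages of products with $\mathcal F_{t_0}$-measurable coefficients. By Lemma A.1(ii), they differ from their $\bar{\mathrm E}$-means by at most

$$
C\lambda\{1+n^{-1/2}(1+s\lambda)^2\}\lesssim\Lambda^{-3}.
$$

By the fourth-moment bound in (B1), those means differ from the stated targets by at most

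$$
C\max\big(|h_j|_2+|\hat\zeta_{jk}-\zeta_{jk}|_2\big)\lesssim\Lambda^{-3}+\sqrt\lambda\lesssim\Lambda^{-3}.\qquad∎
$$

### A.3 Proofs of Section 3.2

*Proof of Theorem 3.2.* Drop the index $j$. All bounds hold uniformly, w.p.a.1. Put $f=-Gh$ and $v_k=\zeta_k-\hat\zeta_k$, both of which are $\mathcal F_{t_0}$-measurable. Theorem 3.1 and Lemma A.1(ii) give

$$
\hat f=\bar g+f+f^\circ,\qquad |\bar g|_\infty\le\lambda,\qquad |f|_2\lesssim\sqrt s\,\lambda,\qquad |f^\circ|_\infty\le\lambda\Lambda^{-3}. \tag{A.5}
$$

*Step 1: $b$ has at most $n$ non-zero entries, and $|b|_2\lesssim\Lambda^{-2}$.*

If $\ell=0$, then $b=\hat f$ and $q\le n/\Lambda^6$, so the claim follows from (A.5).

If $\ell>0$, apply Lemma A.2 with $x=\ell-1$, for which $\exp(x^2/2)=q\Lambda^9/n>\Lambda^3$. First take $\pi_l\equiv1$ and $M=n/\Lambda^6$. Then take $\pi_l=\min\{|\zeta_{k,l}|/(2\lambda),1\}$ and $M=1/(\lambda\Lambda^2)$, for which $|\pi|_1/M\le R\Lambda^2$. We obtain

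$$
|\mathcal X|\le n/\Lambda^6,\qquad \sum_{l\in\mathcal X}|v_{kl}|\le2\Lambda^{-2}. \tag{A.6}
$$

We have $\ell\hat\omega_l\ge(\ell-1/4)\omega_l$ and $\sqrt N|f_l^\circ|\le\omega_l/4$. Therefore

$$
|b_l|\le\big(|f_l|-\omega_l/(2\sqrt N)\big)_+\ \text{ for }l\notin\mathcal X,\qquad |b_l|\le|f_l|+\lambda\ \text{ for }l\in\mathcal X .
$$

So $b$ has at most $|\mathcal X|+Cn|f|_2^2\le n$ non-zero entries, and $|b|_2\le|f|_2+\lambda|\mathcal X|^{1/2}\lesssim\Lambda^{-2}$.

*Step 2: the expansion.*

Lemma 3.1 now gives $\hat d_k=\zeta_k^\top b+O(\lambda\Lambda^{-2})$. Let $c=\hat f-b$. Since $\zeta_k^\top f=-h_k$, equations (2) and (A.5) yield

$$
\begin{aligned}
\check a_k-a_k^0&=h_k+\zeta_k^\top\hat f-v_k^\top c+O(\lambda\Lambda^{-2})\\
&=\zeta_k^\top\bar g-v_k^\top c+O(\lambda\Lambda^{-2}).
\end{aligned} \tag{A.7}
$$

Note that $\sqrt N\lambda\Lambda^{-2}\le1/\Lambda$. If $\ell=0$, then $c=0$ and the theorem holds with $E_j=\emptyset$. Otherwise $|c_l|\le\ell\hat\omega_l/\sqrt N$, and Theorem 3.1 gives

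$$
\sqrt N|v_k^\top c|/\sigma_k\le\tau_k\ell+C\ell\Lambda^{-3}. \tag{A.8}
$$

*Step 3: the exceptional set.*

The entry $c_l$ is obtained by clipping $\hat f_l$. Clipping is 1-Lipschitz, and it leaves $\bar g_l$ unchanged for $l\notin\mathcal X$. Hence

$$
|c_l-\bar g_l|\le|f_l|+|f_l^\circ|+\lambda\mathbf 1\{l\in\mathcal X\}.
$$

We have $|v_k|_1\le R$ and $|v_k|_2^2\le2R\lambda$, so Lemma A.1(ii) gives $|v_k^\top\bar g|\lesssim\lambda^{3/2}$. Put $B_k=\sum_l|v_{kl}||f_l|$. By (A.5) and (A.6),

$$
|v_k^\top c|\le B_k+C\lambda\Lambda^{-2}. \tag{A.9}
$$

Define $E_j=\{k:B_k>\lambda\Lambda^{-2}\}$, which is $\mathcal F_{t_0}$-measurable. Then (A.7)–(A.9) prove (3).

The matrix $(|v_{kl}|)$ has row and column sums at most $R$, and hence spectral norm at most $R$. Thus $\sum_kB_k^2\lesssim s\lambda^2$, which gives $|E_j|\lesssim s\Lambda^4$. Finally,

$$
B_k\le|v_k|_2|f|_2\lesssim\lambda\sqrt{s\lambda},
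$$

and this is $o(\lambda\Lambda^{-2})$ when $s\le\sqrt n/\Lambda^6$. ∎

*Proof of Theorem 3.3.* We use three facts from Chernozhukov, Chetverikov and Kato (2013, 2015), for dimension at most $P^2$ and Gaussian vectors with mean zero and unit variances.

(a) $\mathrm P(x<|\mathcal Z|_\infty\le x+\epsilon)\le C\epsilon\sqrt L$ for all $x$ and $\epsilon>0$.

(b) If two covariance matrices differ entrywise by at most $\Delta\le1/2$, the Kolmogorov distance between the laws of the sup norms is at most $C\Delta^{1/3}\log^{2/3}(P/\Delta)$.

(c) For each $x$ there is a smooth $\phi$ with $\mathbf 1\{|v|_\infty\le x\}\le\phi(v)\le\mathbf 1\{|v|_\infty\le x+1/L\}$. The sums of its absolute second and third partial derivatives are at most $CL^3$ and $CL^5$.

*Step 1: Gaussian approximation.* Split $T$ into consecutive intervals with lengths of order $M=n^{1/3}$. Write $\mathcal G=\sum_iX_i$ accordingly, and let $Y_i$ be independent centered Gaussian vectors with the covariances of the $X_i$.

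Replace $X_i$ by $Y_i$ one at a time, starting from the last, and expand $\phi$ to third order. Let $\mathrm E_i$ denote expectation given the past of interval $i$. By (B2), $\mathrm E_iX_i=0$, and products of scores at different dates do not contribute to $\mathrm E_iX_iX_i^\top$. Lemma A.1(i) therefore gives

$$
\mathrm E\max_{a,a'}\big|\mathrm E_iX_{ia}X_{ia'}-\mathrm EY_{ia}Y_{ia'}\big|\lesssim\Lambda\sqrt M/n,\qquad \mathrm E|X_i|_\infty^3+\mathrm E|Y_i|_\infty^3\lesssim\Lambda^3(M/n)^{3/2}.
$$

Summing over the $O(n/M)$ intervals,

$$
|\mathrm E\phi(\mathcal G)-\mathrm E\phi(\mathcal Z)|\lesssim L^3\Lambda n^{-1/6}+L^5\Lambda^3n^{-1/3},
$$

which tends to zero by (B5). By (a), the Kolmogorov distance between $|\mathcal G|_\infty$ and $|\mathcal Z|_\infty$ tends to zero.

Let $c_\alpha$ be the $(1-\alpha)$ quantile of $|\mathcal Z|_\infty$. By (b) and Theorem 3.1, w.p.a.1, $c_{\alpha+\epsilon_n}\le c_\alpha^*\le c_{\alpha-\epsilon_n}$ for some $\epsilon_n\to0$. Consequently,

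$$
\mathrm P(|\mathcal G|_\infty\le c_\alpha^*+x_n)\to1-\alpha\quad\text{whenever }x_n\sqrt L\to0 . \tag{A.10}
$$

*Step 2: case (i) and the last assertion.* Let $\hat{\mathcal G}_{jk}=\sqrt N(\check a_{jk}-a^0_{jk})/\hat\sigma_{jk}$. W.p.a.1, $|\mathcal G|_\infty\lesssim\Lambda$ and $|\hat\sigma_{jk}/\sigma_{jk}-1|\lesssim\Lambda^{-3}$. So (3) also holds for $\hat{\mathcal G}_{jk}$, with some constant $C_1$. Both claims follow from (A.10).

*Step 3: case (ii).* Let $E=\{(j,k)\in\mathcal S:k\in E_j\}$ and $\chi'=\chi-C_1/\Lambda$. Since $E$ is $\mathcal F_{t_0}$-measurable, (A.1) and (A.2) give

$$
\mathrm P\big(\max_E|\mathcal G_{jk}|>\chi'\big)\le o(1)+Cms\Lambda^4\exp\{-\chi'^2(1-C\lambda)/2\}=o(1).
$$

Hence w.p.a.1 both $|\mathcal G_{jk}|$ and $|\hat{\mathcal G}_{jk}|$ are at most $\chi+\tau\ell$ on $E$. Off $E$, they differ by at most $C_1/\Lambda$. Condition (ii) implies $c_\alpha^*\ge\chi+\tau\ell$ w.p.a.1. Up to an event of vanishing probability,

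$$
\{|\mathcal G|_\infty\le c_\alpha^*-C_1/\Lambda\}\subseteq\{|\hat{\mathcal G}|_\infty\le c_\alpha^*\}\subseteq\{|\mathcal G|_\infty\le c_\alpha^*+C_1/\Lambda\}.
$$

Now apply (A.10). ∎

*Verification of Example 3.1.* Write $A$ for $A^0$ and $a_j^\top$ for its $j$-th row. We have $|(\mathbf I-A)^{-1}|_2\le1/(1-\kappa)$. Conditions (B1), (B2), (B4) and (B5) then follow from the Gaussian linear representation.

Place $u_{j,t}$ in position $j$ of $x_{j,t}$. Direct multiplication shows that $Z_j=G_j^{-1}$ satisfies

$$
Z_j^\top=\Sigma_u^{-1}(\mathbf I-A)(\mathbf I+e_ja_j^\top),\qquad H_j^{-1}=\begin{pmatrix}0&Z_j^\top\\Z_j&-Z_j\Sigma_uZ_j^\top\end{pmatrix}.
$$

This proves (B3).

Up to $o(1)$ in $\ell_1$ norm, $\zeta_{jk}$ has entry $1-a_{jk}a_{kj}$ at $k$, entry $0$ at $j$, and entries $-a_{lk}-a_{lj}a_{jk}$ elsewhere. The last entries have absolute sum at most

$$
(\kappa-|a_{jk}|)+|a_{jk}|(\kappa-|a_{kj}|)\le\kappa(1-|a_{jk}a_{kj}|).
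$$

Since $\Omega_j=\operatorname{Var}(\varepsilon_{j,t})\Sigma_u$, it follows that $\tau_{jk}\le\kappa+o(1)$. ∎

*Proof of Corollary 3.1.* By Theorem 3.3(i) and passage to subsequences, we may assume $p>n/\Lambda^6$.

The scores have covariance $\operatorname{Var}(\varepsilon_t)\otimes\Sigma_u$, so the correlation matrix of $\mathcal Z$ has bounded spectral norm. Each of its rows therefore has at most $C/\epsilon^2$ entries above $\epsilon$. Greedy selection gives at least $\epsilon^2p^2/C$ coordinates with pairwise correlations at most $\epsilon$. Slepian's inequality, with $\epsilon\downarrow0$, yields

$$
|\mathcal Z|_\infty\ge(2-o_{\rm P}(1))\sqrt{\log p}.
$$

Put $\bar p=p\vee n$, so that $\log\bar p\sim\log p$. Since $s\lesssim\sqrt n$ and $\log\Lambda=o(\log n)$,

$$
\chi+\tau\ell\le\sqrt{2\log(\bar p\sqrt n)}+\kappa\sqrt{2\log(\bar p/n)}+o(\sqrt{\log p}).
$$

If $p\le n^{1+o(1)}$, the right side is $(\sqrt3+o(1))\sqrt{\log p}$. In general, use

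$$
\tfrac43\log(\bar p\sqrt n)+\tfrac23\log(\bar p/n)=2\log\bar p .
$$

The Cauchy–Schwarz inequality then bounds the right side by $(\sqrt{3+6\kappa^2}+o(1))\sqrt{\log p}$. In both cases of the corollary the constant is below $2$, so Theorem 3.3(ii) applies. ∎

### A.4 Proof of Theorem 3.4

The upper bound follows from (3), because $\mathcal G_{12}=O_{\rm P}(1)$ and $\ell\sim\sqrt{2\log(p/n)}\to\infty$. We turn to the lower bounds.

*Step 1: a Gaussian submodel.* Take $\gamma,b\in\mathbb R^p$ supported on $\{3,\dots,p\}$. Independently over time, draw independent standard normal variables $\nu$, $\tilde u_l$ and $\eta_l$, and set

$$
u_l=\tilde u_l+\gamma_l\nu,\qquad y_1=u_1+\nu,\qquad y_l=u_l+b_lu_2+\eta_l\quad(l\ge2).
$$

Then $\Sigma_u=\mathbf I+\gamma\gamma^\top$, and $\mathrm E(\nu\mid u)=\bar\gamma^\top u$ with $\bar\gamma=\gamma/(1+|\gamma|_2^2)$. The data satisfy $y=A^0y+u+\varepsilon$, where the only links are

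$$
a^0_{1l}=\bar\gamma_l,\qquad a^0_{l2}=b_l\quad(l\ge3),\qquad a^0_{12}=-\bar\gamma^\top b .
$$

The error $\varepsilon=(\mathbf I-A^0)(\nu-\bar\gamma^\top u,\eta_2,\dots,\eta_p)^\top$ is independent of $u$.

With instruments $u$, equation 1 has $G_1=\Sigma_u(\mathbf I+e_2b^\top)$ and $\zeta_{12}=\Sigma_u^{-1}(e_2-b)$. Fix $\kappa'<\kappa$, and suppose that

$$
|\gamma|_\infty|\gamma|_1\to0,\qquad |b|_\infty\to0,\qquad |b|_1\to\kappa',\qquad \#\{l:\gamma_l\ne0\}\lesssim n/\Lambda^9 . \tag{A.11}
$$

Then $|\Sigma_u-\mathbf I|_\infty\to0$, and $G_1^{-1}$ has bounded row and column sums. Also $\operatorname{Var}(\varepsilon_1)\to1$, $\sigma_{12}\to1$ and $\tau_{12}\le\kappa'+o(1)$. So the process belongs to $\mathcal P(\kappa)$ for large $n$. If moreover $|\gamma|_1\to\kappa'$, it belongs to $\mathcal P_0(\kappa)$.

*Step 2: two priors.* Let $p'=p-2$ and fix $\epsilon'\in(0,1)$. Under the prior $\Pi_\pm$, the pairs $(\gamma_l,b_l)$, $l\ge3$, are independent, and

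$$
(\gamma_l,b_l)=\begin{cases}(a/\sqrt n,\ \pm\kappa'/s_0)&\text{with probability }\pi_1=s_0/p',\\ (d/\sqrt n,\ 0)&\text{with probability }\pi_2,\\ (0,0)&\text{otherwise.}\end{cases}
$$

Units of the first type carry a path from unit 2 to unit 1. Units of the second type are decoys. The constants are as follows.

| | $a$ | $s_0$ | $\pi_2$ | $d$ |
|---|---|---|---|---|
| Part (i) | $(1-\epsilon')\sqrt{2\log(p/n)}$ | $\sqrt n$ | $n/(p'\Lambda^9)$ | $\sqrt{2\log(1/\pi_2)}$ |
| Part (ii) | $\frac12(1-\epsilon')\sqrt{2\log(p/n)}$ | $\kappa'\sqrt n/a$ | $0$ | $0$ |

The number of units of each type concentrates around its mean. Hence (A.11) holds with prior probability tending to one, and in part (ii) so does $|\gamma|_1\to\kappa'$. On the same event,

$$
a^0_{12}=\mp(1+o(1))\,\kappa'a/\sqrt n . \tag{A.12}
$$

*Step 3: the two mixtures are indistinguishable.* The data of units 1 and 2 have the same law under all parameters, and they reveal the time series $\nu,u_2\in\mathbb R^n$. Condition on these data. We may assume that $|\nu|_2^2/n$ and $|u_2|_2^2/n$ are within $n^{-1/4}$ of one.

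The other units are now independent. A sufficient statistic for unit $l$ is

$$
\big(u_l^\top\nu/|\nu|_2,\ (y_l-u_l)^\top u_2/|u_2|_2\big).
$$

Put $a_1=a|\nu|_2/\sqrt n$, $d_1=d|\nu|_2/\sqrt n$ and $b_*=\kappa'|u_2|_2/s_0$. With $\varphi$ the standard normal density, this statistic has density

$$
f_\pm(x,x')=f_0(x)\varphi(x')+\pi_1\varphi(x-a_1)\varphi(x'\mp b_*),\qquad f_0(x)\ge\tfrac12\varphi(x)+\pi_2\varphi(x-d_1).
$$

Squared Hellinger distance is subadditive over independent units. Between the two conditional laws, it is therefore at most

$$
p'\iint\frac{(f_+-f_-)^2}{4f_0(x)\varphi(x')}\,dx\,dx'\le p'\pi_1^2\exp(b_*^2)\int\frac{\varphi(x-a_1)^2}{f_0(x)}\,dx . \tag{A.13}
$$

In part (ii), the last integral is at most $2\exp(a_1^2)$, and $a_1^2+b_*^2=2a^2+o(1)$. Since $s_0^2\le n$, (A.13) is at most

$$
C(n/p)(p/n)^{(1-\epsilon')^2}\to0 .
$$

In part (i), $b_*$ is bounded and $d_1>a_1$. Use the first term in the lower bound on $f_0$ for $x\le d_1$, and the second for $x\ge d_1$. In each range the resulting bound on $\varphi(x-a_1)/f_0(x)$ is largest at $x=d_1$. Since $\exp(d_1^2/2)\lesssim1/\pi_2$,

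$$
\sup_x\frac{\varphi(x-a_1)}{f_0(x)}\lesssim\pi_2^{-1}\exp\{-(d-a)^2/2\}.
$$

We have $p'\pi_1^2/\pi_2=\Lambda^9$ and $d-a\ge\epsilon'\sqrt{2\log(p/n)}$. So (A.13) is at most $C\Lambda^9(p/n)^{-\epsilon'^2}$, which tends to zero because $\log\Lambda=o(\log(p/n))$.

In both parts, the total variation distance between the two mixtures thus tends to zero. Under one of the two priors, any estimator fails to have the sign of $a^0_{12}$ with probability at least $1/2-o(1)$. By (A.12), its error is then at least $(1-o(1))\kappa'a/\sqrt n$. Choosing $\kappa'$ close to $\kappa$ and $\epsilon'$ small proves both lower bounds. ∎
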